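\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{condition}[lemma]{Condition}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\var}{\mathsf{Var}}
\newcommand{\Ep}{\mathsf{E}_{\mathrm{perm}}}
\newcommand{\varp}{\mathsf{Var}_{\mathrm{perm}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Sp}{\mathcal{S}}

\title{Rate-optimal graph-based two-sample tests for data with nearly repeated observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Repeated observations make the minimum spanning tree (MST) non-unique. They also allow a fixed difference between two distributions on $k$ values to be detected from order $k^{2/3}$ observations. We determine how much of this advantage survives when ties are broken or the repeats are only approximate. All rates are worst-case over metric spaces, with no bound on the dimension. Every test that uses only one unweighted, randomly tie-broken MST needs $k^{1-o(1)}$ observations, even for disjoint supports. For approximate repeats, so do the average and the union of all MSTs. When the distributions differ by $\eps\le1/4$ on a union of $k$ unknown, strictly separated clusters, the optimal common sample size has order $k^{6/7}\eps^{-8/7}+k^{1/2}\eps^{-2}$. Given $k$, a weighted edge-count test on a new graph attains it. Without any cluster assumption, order $m^{6/7}$ observations suffice whenever the nearest neighbor classifier trained on $m$ observations beats chance by a fixed margin and its graph has bounded mean squared degree. This exponent is optimal as well.
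\end{abstract}

\section{Introduction}\label{sec:intro}

Graph-based tests compare two samples through a similarity graph on the pooled observations. They need only a distance, so they apply to networks and rankings as readily as to vectors. \citet{FR79} used the minimum spanning tree (MST) and counted its between-sample edges. \citet{CF17} and \citet{CCS18} found situations in which this count performs poorly, and repaired it by using the two within-sample counts. The power of graph-based tests has since been studied for particular statistics on continuous Euclidean data \citep{HP99,B19,B20,K25,C26}.

Object data often contain repeated observations, and then the MST is not unique. \citet{ZC17}, building on \citet{CZ13}, showed that the choice matters. On a set of phone-call networks, four equally optimal graphs gave $p$-values ranging from $0.004$ to $0.871$ for the same test. They removed the ambiguity by averaging over the optimal graphs or by taking their union, and they derived the null distributions of the resulting statistics.

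Two questions remain. First, does choosing one tree only make the answer arbitrary, or does it lose information that no better statistic could recover? Second, what should be done when the repeats are not exact? If each object is recorded with a small error, there may be no ties at all, and both summaries fall back to a single graph.

These questions matter because repeats are informative. For distributions on $k$ values at total variation distance $\eps$, the optimal common sample size has order $k^{2/3}\eps^{-4/3}+k^{1/2}\eps^{-2}$ \citep{CDVV14}. For fixed $\eps$, a difference can thus be detected when most values have never been seen. The optimal statistic is an affine function of the within-value part of the averaged edge count.

In this work, we answer both questions in the minimax sense. We model approximate repeats by \emph{clusters}: sets whose members are closer to one another than to any point outside. Their positions and diameters are unknown. With sample sizes $n_1\le n_2$, we prove the following.
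\begin{enumerate}[(1)]
\item Any test that uses only one unweighted MST, with ties broken at random, needs $k^{1-o(1)}$ observations in the worst case, even for disjoint supports. For approximate repeats, the same holds for the average and the union of all MSTs. Moreover, no nontrivial test based on one such tree is unbiased on all metric spaces.
\item Suppose that the distribution of the larger sample exceeds the other by $\eps\le1/4$ on a union of $k$ clusters. In the worst case, detection is possible if and only if, up to a constant factor,
\[
n_1\ \ge\ \frac{\sqrt k}{\eps^2}+\frac{k^3}{n_2^{5/2}\eps^4}.
\]
A weighted edge-count test attains this bound on every separable metric space. It uses only $k$ and comparisons between distances.
\item Suppose that the nearest neighbor classifier trained on $m$ observations beats chance by a fixed margin, and that its graph has bounded mean squared degree. Then a weighted edge-count test, tuned to these parameters, needs only order $m^{6/7}$ observations per sample. No clusters are assumed, and the exponent cannot be lowered.
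\end{enumerate}
The lower bounds hold for binary vectors of sufficiently high dimension under the Hamming distance, which is the distance used for the phone-call networks. Table \ref{tab:rates} compares the rates.

\begin{table}[ht]
\centering
\caption{Worst-case sample size for $n_1=n_2$ and fixed $\eps$.}\label{tab:rates}
\begin{tabular}{|l|l|l|}\hline
Repeats & Information used & Sample size\\ \hline
Exact & All data & order $k^{2/3}$ \citep{CDVV14}\\
Exact & One random MST & at least $k^{1-o(1)}$ (Theorem \ref{th:tree})\\
Approximate & All MSTs & at least $k^{1-o(1)}$ (Theorem \ref{th:tree})\\
Approximate & All data & order $k^{6/7}$ (Theorems \ref{th:upper} and \ref{th:lower})\\ \hline
\end{tabular}
\end{table}

The closest earlier results come from distribution testing. \citet{DNNR11} treated Euclidean clusters with a common, known bound on their diameters. \citet{DKN15} obtained the exponent $4/5$ for distributions that differ on $k$ unknown intervals of the line. \citet{DKL23} obtained $6/7$ for $k$ axis-parallel rectangles in fixed dimension. Their upper bound contains powers of $\log k$ and $1/\eps$ that grow with the dimension, and their test needs coordinates. Result (2) needs no coordinates and is sharp in all four parameters. We borrow several devices from the last two papers: cutting at sample points, merging cells dyadically, building hard instances from small indistinguishable pieces, and using Ramsey's theorem to reduce to order-based tests. The main new tool is a duality argument, which shows that an MST can be fooled on pieces of every size. Result (3) is in the spirit of \citet{KV18}, who showed that the accuracy of linear prediction can be assessed before a predictor can be learned.

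Section \ref{sec:setup} fixes the notation. Section \ref{sec:tree} gives the limits of tests based on MSTs. Section \ref{sec:new} constructs the new tests, and Section \ref{sec:opt} states their optimality. The longer proofs are in the appendices.

\section{Notation and preliminary setup}\label{sec:setup}

\subsection{Basic notation}
Let $P$ and $Q$ be Borel distributions on a separable metric space $(\mathcal X,d)$. Sample 1 consists of $n_1$ draws from $P$ and sample 2 of $n_2$ draws from $Q$, all independent. We number the $N=n_1+n_2$ observations with sample 1 first. Tests may be randomized. A test has level $\alpha$ if it rejects with probability at most $\alpha$ whenever $P=Q$. Throughout, $\alpha,\beta\in(0,1)$ are fixed, and the positive constants $c,C$ may depend on them.

A \emph{cube} is a space $\{0,1\}^p$ with the Hamming distance. This is the squared Euclidean distance, so our lower bounds also apply to Euclidean data.

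\subsection{Nearly repeated observations}
A nonempty Borel set $A\subseteq S$ is a \emph{cluster of $S$} if
\[
d(z,x)<d(z,y)\qquad\text{for all }z,x\in A,\ y\in S\setminus A.
\]
This is the strict separation property of \citet{BBV08}. Single points are clusters. A nonempty intersection of a cluster with $S'\subseteq S$ is a cluster of $S'$. Two clusters $A,A'$ are nested or disjoint, since points $z\in A\cap A'$, $x\in A\setminus A'$ and $y\in A'\setminus A$ would give $d(z,x)<d(z,y)<d(z,x)$.

When $S$ is not named, it is the support $\Sp$ of $P+Q$.

\begin{condition}\label{cond:cluster}
For given $k\ge2$ and $0<\eps\le1/4$, some union $A$ of at most $k$ clusters has $Q(A)-P(A)\ge\eps$.
\end{condition}

For example, suppose that there are $k$ true values, and that the possible recordings of each form a separate cluster. The condition then holds whenever the two distributions of true values are at total variation distance at least $\eps$.

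\subsection{Edge counts on weighted graphs}
Give each pair of observations a weight $W_{ij}=W_{ji}$. Let $R_1$ and $R_2$ be the total weights within the two samples, and $R_0$ the total weight between them. The weighted edge-count statistic is
\[
R_w=\frac{n_2-1}{N-2}R_1+\frac{n_1-1}{N-2}R_2.
\]
Write $|W|=\sum_{i<j}W_{ij}$ and $W_{i\cdot}=\sum_{j\ne i}W_{ij}$. Under random permutation of the sample labels,
\begin{align}
\Ep R_w&=\tfrac{(n_1-1)(n_2-1)}{(N-1)(N-2)}|W|,\notag\\
\varp R_w&=\tfrac{n_1(n_1-1)n_2(n_2-1)}{N(N-1)(N-2)(N-3)}
\Big\{\sum_{i<j}W_{ij}^2-\tfrac{1}{N-2}\sum_iW_{i\cdot}^2+\tfrac{2|W|^2}{(N-1)(N-2)}\Big\}.\label{eq:var}
\end{align}
For $0$--$1$ weights, these formulas are in \citet{CCS18} and \citet[Section 3]{ZC17}. They extend to all weights because linear and quadratic forms are determined by their values on $0$--$1$ vectors. We reject when
\begin{equation}\label{eq:test}
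R_w-\Ep R_w>\sqrt{\varp(R_w)/\alpha}.
\end{equation}
By Chebyshev's inequality, \eqref{eq:test} implies that the permutation $p$-value is at most $\alpha$. Hence the test has level $\alpha$ when the weights do not depend on the labels, and our power bounds also hold for exact permutation calibration.

The next lemma is an instance of the two-moment method of \citet{KBW22}. It uses the link between $R_w$ and the kernel statistic of \citet{G12}; see also \citet{SC24}.

\begin{lemma}\label{lem:power}
Let the weights be given by $W(x,y)=\langle\Phi(x),\Phi(y)\rangle$, where $\Phi$ is a fixed bounded measurable map into a Euclidean space. Put $\nu=P+Q$ and
\[
D=\Big\|\int\Phi\,d(P-Q)\Big\|^2,\qquad V=\|W\|_{L^2(\nu\otimes\nu)}.
\]
If $n_1,n_2\ge n\ge2$, $D>0$ and $nD\ge CV$ for a sufficiently large $C=C(\alpha,\beta)$, then \eqref{eq:test} holds with probability at least $1-\beta/2$.
\end{lemma}

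\begin{proof}
Substituting $R_0=|W|-R_1-R_2$ gives
\[
U:=\tfrac{2R_1}{n_1(n_1-1)}+\tfrac{2R_2}{n_2(n_2-1)}-\tfrac{2R_0}{n_1n_2}
=\tfrac{2(N-1)(N-2)}{n_1(n_1-1)n_2(n_2-1)}(R_w-\Ep R_w).
\]
Since $\sum_iW_{i\cdot}^2\ge4|W|^2/N$, the braces in \eqref{eq:var} are at most $\sum_{i<j}W_{ij}^2$. Therefore $\E\varp U\le CV^2/n^2$.

Let $\theta=\int\Phi\,d(P-Q)$, and let $\Sigma_1,\Sigma_2$ be the covariance matrices of $\Phi$ under $P,Q$. Then $\E U=D$, and the Hoeffding decomposition gives
\[
\var U=4\theta^T\Big(\frac{\Sigma_1}{n_1}+\frac{\Sigma_2}{n_2}\Big)\theta
+\sum_{i=1}^2\frac{2\operatorname{tr}\Sigma_i^2}{n_i(n_i-1)}
+\frac{4\operatorname{tr}\Sigma_1\Sigma_2}{n_1n_2}
\le\frac{4DV}{n}+\frac{12V^2}{n^2}.
\]
Here we used $\Sigma_1+\Sigma_2\preceq\int\Phi\Phi^Td\nu$, and the last matrix has Frobenius norm $V$. The test rejects if $U>D/2$ and $\varp U<\alpha D^2/4$. Chebyshev's and Markov's inequalities finish the proof.
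\end{proof}

\section{Tests based on minimum spanning trees}\label{sec:tree}

Fix one of two rules for choosing an MST: draw it uniformly from all MSTs, or break ties among the distances uniformly at random. A \emph{tree test} is a test whose rejection probability is an arbitrary function of the chosen tree on $\{1,\dots,N\}$. It sees the whole tree and the sample labels, but not the edge lengths. The original, generalized, weighted and max-type edge-count tests on the MST are tree tests.

For continuous data on the line, the unbiased rank test of \citet{L51} is a tree test. There is no analogue on general spaces, so no further change of statistic can remove all bias.

\begin{theorem}\label{th:bias}
Let $n_1,n_2\ge1$. Suppose that, on every cube, a tree test has level $\alpha$ and has power at least $\alpha$ against every pair $P\ne Q$. Then its power equals $\alpha$ against every such pair.
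\end{theorem}

By duality, the absence of unbiased statistics leads to a lower bound on the sample size.

\begin{theorem}\label{th:tree}
For every integer $r\ge1$, there is a constant $C_r$ such that the following hold for all $k\ge2$ and $n_1,n_2\ge1$.
\begin{enumerate}[(a)]
\item A tree test that has level $\alpha$ on every cube has power at most
\begin{equation}\label{eq:blind}
\alpha+C_rN^{r+1}/k^r
\end{equation}
against some $P,Q$ on a cube whose supports are disjoint and contain at most $k$ points in total.
\item Suppose that a procedure has level $\alpha$ on every cube, and agrees with a fixed tree test whenever the $\binom N2$ distances are positive and distinct. Then its power is at most \eqref{eq:blind} against some $P,Q$ on a cube whose supports are disjoint and are unions of at most $k$ clusters in total.
\end{enumerate}
\end{theorem}

Both theorems are proved in Appendix \ref{app:tree}. If $N\le k^{1-\eta}$ for a fixed $\eta>0$, then \eqref{eq:blind} tends to $\alpha$ as $k\to\infty$ once $r>1/\eta$. In (a), the table of counts would reveal the difference at $N$ of order $k^{2/3}$. Part (b) covers all the averaging and union statistics of \citet{ZC17} when their graph on the distinct values is the MST or the union of all MSTs.

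\begin{remark}
The exponent one is exact for these pairs. An MST path between two points of a cluster stays in the cluster, since the first edge of any excursion is longer than the edge joining the ends of that excursion. Hence fewer than $k$ edges of the tree join different samples. The permutation probability of this event is at most $2\sum_{i<k}\binom{N-1}{i}/\binom N{n_1}$, which is below $\alpha$ when $n_1=n_2\ge Ck$.
\end{remark}

\section{New graph-based tests}\label{sec:new}

\subsection{Landmark edge-count test}
\subsubsection{Motivation}
The following count is only a guide. Suppose that each cluster has probability about $1/k$ and that $n_1=n_2=n\ll k$. With exact repeats, two observations of one value are informative. There are about $n^2/k$ such pairs, against noise of order $\sqrt n$, and this gives $n\asymp k^{2/3}$.

With approximate repeats, a close pair may come from two different clusters. We therefore use four observations: a \emph{landmark} to locate the cluster, a \emph{separator} to mark its edge, and two observations to compare. There are about $n^4/k^3$ such quadruples, which gives $n\asymp k^{6/7}$. A four-point count also underlies the rectangle test of \citet{DKL23}.

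\subsubsection{Ordering the observations}
Let $Z\subseteq\Sp$ be a finite nonempty set of landmarks. The clusters of $Z$ form a tree under inclusion. List them in post-order, so that the subclusters of any cluster $B$ are consecutive and $B$ comes last among them. Pick a point $z_B$ in each $B$.

For $y\in\mathcal X$, let $K(y)$ be the smallest cluster of $Z\cup\{y\}$ that contains $y$ and meets $Z$. Then $B(y)=K(y)\cap Z$ is a cluster of $Z$. We call $\{y:B(y)=B\}$ the \emph{group} of $B$.

Attach an independent uniform mark in $[0,1]$ to each observation. Order the marked points first by the position of $B(y)$ in the list, then by $d(z_{B(y)},y)$, and then by the mark. We keep the letters $P,Q$ for the laws of marked points. Because of the marks, $Q\{y':y'\preceq y\}$ is uniform when $y\sim Q$.

\begin{lemma}\label{lem:order}
Every cluster $A$ of $\Sp$ that meets $Z$ is an interval of $\Sp$ in this order. If $A\cap Z=\{z\}$, then, within $\Sp$, it is an initial segment of the group of $\{z\}$.
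\end{lemma}

\begin{proof}
Let $B=A\cap Z$. If $y\in A$, then $B\cup\{y\}$ is a cluster of $Z\cup\{y\}$, so $B(y)\subseteq B$. Now suppose that $y\in\Sp\setminus A$ and $B(y)\subseteq B$. Then $B$ is a cluster of $Z\cup\{y\}$ that meets $K(y)$ and does not contain $y$. Hence $B\subseteq K(y)$ and $B(y)=B$.

Thus, within $\Sp$, the set $A$ consists of the groups of all proper subclusters of $B$ and a part of the group of $B$. That part is an initial segment because $z_B\in A$.
\end{proof}

\subsubsection{Determining the weights}
Let $n_1\le n_2$, $M=\min(n_2/8,n_1^2)$ and $L=\max(0,\lfloor\log_2(M/k)\rfloor)$. The \emph{landmark edge-count test} has four steps.
\begin{enumerate}[1.]
\item Draw two independent Poisson numbers with mean $M$. If either is zero or exceeds $2M$, stop without rejecting. Otherwise, take disjoint sets of these sizes from the first $\lfloor n_2/2\rfloor$ observations of sample 2. They are the landmarks and the separators.
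\item Order the marked space as above, and cut it immediately after each separator. Call the pieces \emph{cells}.
\item For $0\le l\le L$, form the \emph{blocks of level $l$} by merging consecutive cells $2^l$ at a time; the last block may be shorter. The blocks of level $-1$ are the intersections of cells with groups. Put
\[
W(x,y)=\sum_{l=-1}^Lc_l\,\one\{x,y\text{ lie in the same block of level }l\},
\]
where $c_{-1}=c_0=\sqrt M$ and $c_l=(M/2^l)^{1/2}\,2^{-(L-l)/4}$ for $l\ge1$.
\item Apply \eqref{eq:test} to sample 1 and the last $\lceil n_2/2\rceil$ observations of sample 2.
\end{enumerate}
In effect, observations in one block are declared to be repeats and are joined by a clique, as in the union statistic. When $n_2<16k$ we have $L=0$, so the value of $k$ is not needed. Write
\[
\psi=\frac{\sqrt k}{\eps^2}+\frac{k^3}{n_2^{5/2}\eps^4}.
\]

\begin{theorem}\label{th:upper}
There is a constant $C=C(\alpha,\beta)$ such that, if $n_2\ge n_1\ge C\psi$, then on every separable metric space the landmark edge-count test has level $\alpha$ and has power at least $1-\beta$ under Condition \ref{cond:cluster}.
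\end{theorem}

The proof is in Appendix \ref{app:upper}. For exact repeats on $k$ values, the corresponding threshold is $\sqrt k/\eps^2+k/(n_2^{1/2}\eps^2)$ \citep{BV15,DK16}.

\subsection{Shared-neighbor edge-count test}
We now drop the clusters and assume only that nearest neighbors would be informative in a larger sample. Let $\mu=(P+Q)/2$ and $\delta=d(P-Q)/d(P+Q)$. Draw $X_0,\dots,X_m$ independently from $\mu$. Let $X^*$ be the nearest neighbor of $X_0$ among the other points, with ties broken uniformly, and let $h$ be the density of $X^*$ with respect to $\mu$. Put
\[
\gamma_m=\E[\delta(X_0)\delta(X^*)],\qquad h_m=\int h^2d\mu.
\]
With equal class probabilities, the nearest neighbor classifier trained on $m$ observations is correct with probability $(1+\gamma_m)/2$. The number $h(x)$ is the expected in-degree of a point at $x$ in the nearest neighbor graph on $m+1$ observations. Hence $h_m$ is at most the mean squared in-degree of that graph.

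\begin{condition}\label{cond:nn}
For given $m$, $\gamma>0$ and $\bar h<\infty$, we have $|\gamma_m|\ge\gamma$ and $h_m\le\bar h$.
\end{condition}

The test has integer parameters $M$ and $H$, and uses $3M$ observations from each sample. Attach independent uniform marks $u_x$. Pair the first $2M$ observations of the two samples and keep one from each pair by a fair coin. This gives $M$ landmarks and $M$ separators, independent with law $\mu$.

Each landmark $z$ orders the marked points by $d(z,x)$, with ties broken by $u_x+u_z$ modulo $1$. Let $B_z$ be the initial segment that ends at the first separator in this order, and let $\omega(x)=\#\{z:x\in B_z\}$. Apply \eqref{eq:test} to the remaining $M$ observations of each sample, with
\[
W(x,y)=\#\{z:x,y\in B_z\}\ \one\{\omega(x)\le H,\ \omega(y)\le H\}.
\]
This is a shared-neighbor similarity in the spirit of \citet{JP73}, with the hubs removed.

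\begin{theorem}\label{th:nn}
There are constants $K,H,m_0$, depending only on $\alpha,\beta,\gamma,\bar h$, with the following property. If $m\ge m_0$ and $M=\lceil Km^{6/7}\rceil$, then on every separable metric space this test has level $\alpha$ and has power at least $1-\beta$ under Condition \ref{cond:nn}.
\end{theorem}

The proof is in Appendix \ref{app:upper}.

\begin{remark}
Both tests can be made deterministic by averaging. Run the test at level $\alpha/2$, and compute its probability of rejection over the auxiliary randomness and a random ordering within each sample. Reject if this probability is at least $1/2$. By Markov's inequality, each error probability at most doubles.
\end{remark}

\section{Optimality of the new tests}\label{sec:opt}

The following bounds apply to all tests, including those that see the observations themselves.

\begin{theorem}\label{th:lower}
There is a constant $c=c(\alpha,\beta)>0$ with the following property. Let $k\ge2$, $0<\eps\le1/4$ and $1\le n_1\le\min(n_2,c\psi)$. Then there is a cube on which every level-$\alpha$ test has power at most $\alpha+\beta$ against some pair satisfying Condition \ref{cond:cluster}.
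\end{theorem}

For $n_1=n_2$, Theorems \ref{th:upper} and \ref{th:lower} show that the optimal sample size has order
\[
\frac{k^{6/7}}{\eps^{8/7}}+\frac{\sqrt k}{\eps^2}.
\]

\begin{theorem}\label{th:nnlower}
There are absolute constants $\gamma,\bar h$, and constants $c,m_0$ depending on $\alpha,\beta$, with the following property. Let $m\ge m_0$ and $1\le n_1=n_2\le cm^{6/7}$. Then there is a cube on which every level-$\alpha$ test has power at most $\alpha+\beta$ against some pair satisfying Condition \ref{cond:nn}.
\end{theorem}

Both theorems are proved in Appendix \ref{app:lower}.

\section{Conclusion}

Choosing one of the equally optimal trees at random loses information. In the worst case, it raises the required sample size from $k^{2/3}$ to $k^{1-o(1)}$, whatever statistic is computed from the tree. Summarizing over all MSTs does not prevent this loss once the repeats are inexact. The best possible exponent is then $6/7$, and the weighted edge-count statistic attains it on a different graph.

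Section \ref{sec:tree} does not cover edge lengths, or the denser graphs formed from several successive MSTs. For these we have only the general bounds of Section \ref{sec:opt}. All the lower bounds use specially constructed distributions in high dimension, so they do not rule out better rates on a particular space. We have not optimized the constants or determined the cost of not knowing $k$.

\appendix

\section{Power of the new tests}\label{app:upper}

Given the landmarks and separators, both weight functions have the form required by Lemma \ref{lem:power}, and the remaining observations are independent samples. Both tests therefore have level $\alpha$. It remains to bound $D$ and $V$.

\subsection{Proof of Theorem \ref{th:upper}}
Suppose that $n_1\ge K\psi$ with $K$ large. The constants below do not depend on $K$. Since $M\ge n_1/8$, checking the two possible values of $M$ gives
\begin{equation}\label{eq:large}
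\min\Big\{\frac{n_1\eps^2}{\sqrt k},\ \frac{n_1M^{5/2}\eps^4}{k^3},\ M\eps,\ \frac{(M\eps)^4}{k^3}\Big\}\ge cK.
\end{equation}
Step 1 stops with probability $O(1/K)$. We may thus treat the landmarks and the separators as independent Poisson processes with intensity $MQ$, and count stopping as a failure.

\emph{The noise.} Let $P_l,Q_l$ be the vectors of block probabilities at level $l$. Two independent draws from $Q$ share a cell only if no separator lies between them. Hence
\[
\E\|Q_0\|^2\le\int_0^1\!\!\int_0^1e^{-M|s-t|}\,ds\,dt\le2/M.
\]
Also $\|Q_{-1}\|\le\|Q_0\|$, and $\|Q_l\|\le2^{l/2}\|Q_0\|$ for $l\ge0$. We have $D=\sum_lc_l\|P_l-Q_l\|^2$ and $\sum_lc_l\le9\sqrt M\le9n_1$. The triangle and Cauchy--Schwarz inequalities give
\[
V\le\sum_lc_l\big(2\|Q_l\|+\|P_l-Q_l\|\big)\le18\sqrt M\,\|Q_0\|+3\sqrt{n_1D}.
\]
Thus $V\le C+3\sqrt{n_1D}$ with probability at least $1-\beta/4$. By Lemma \ref{lem:power} and \eqref{eq:large}, it suffices to prove that, with probability $1-O(1/K)$,
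\begin{equation}\label{eq:signal}
D\ge c\min\{\eps^2/\sqrt k,\ M^{5/2}\eps^4/k^3\}.
\end{equation}

\emph{Two concentration facts.} Call $Q(A)-P(A)$ the \emph{excess} of $A$. Removing a part of $Q$-mass $x$ lowers the excess by at most $x$. Choose at most $k$ disjoint clusters $A_i$, and numbers $\eps_i>0$ with sum $\eps$, such that $A_i$ has excess at least $\eps_i$. Put $q_i=Q(A_i)\ge\eps_i$.

Let $I_i$ be independent indicators, over a set of indices with $\sum\eps_i\ge c\eps$. Each of the following conclusions holds with probability $1-O(1/K)$.
\begin{enumerate}[(i)]
\item If $M\eps_i\le3$ and $\E I_i\ge c(M\eps_i)^2$ for all $i$, then $\sum\eps_i^2I_i\ge c'M^2\eps^4/k^3$.
\item If $\E I_i\ge1/5$ and $1-\E I_i\le2e^{-M\eps_i/3}$ for all $i$, then $\sum\eps_iI_i\ge c'\eps$.
\end{enumerate}
In (i), H\"older's inequality bounds the mean below by a multiple of $M^2\eps^4/k^3$, and the variance is at most $9M^{-2}$ times the mean. In (ii), the variance is at most $2\sum\eps_i^2e^{-M\eps_i/3}\le C\eps/M$. Both facts follow from Chebyshev's inequality and \eqref{eq:large}.

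Call $A_i$ \emph{small} if $Mq_i\le1$, and \emph{large} otherwise. One of the two classes has $\sum\eps_i\ge\eps/2$.

\emph{Case 1: small clusters.} Let $I_i$ indicate that $A_i$ contains exactly one landmark and exactly one separator, and that the separator lies in the final segment of $A_i$ of $Q$-mass $\eps_i/2$. With one landmark, the order within $A_i$ is determined by that landmark. Hence the $I_i$ are independent, and
\[
\E I_i=Mq_i\,(M\eps_i/2)\,e^{-2Mq_i}\ge(M\eps_i)^2/(2e^2).
\]
If $I_i=1$, Lemma \ref{lem:order} shows that the part of $A_i$ up to the separator is, within $\Sp$, a block of level $-1$. Its excess is at least $\eps_i/2$. So $D\ge\sqrt M\sum\eps_i^2I_i/4$, and (i) gives \eqref{eq:signal}.

\emph{Case 2: large clusters.} By (ii), the large clusters that contain a landmark have $\sum\eps_i\ge c\eps$, with probability $1-O(1/K)$. Condition on such landmarks and keep only these clusters. They are disjoint intervals, and the separators in them are independent.

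Each $A_i$ contains a separator with probability greater than $3/5$. Its first and last separators then cut it into a left, a middle and a right piece, with the middle possibly empty. One piece has excess at least $\eps_i/3$. Thus one of the three events ``there is a separator and this piece has excess at least $\eps_i/3$'' has probability at least $1/5$. Call $i$ \emph{central} if this is true of the middle event. The middle event occurs whenever both end segments of $Q$-mass $\eps_i/3$ contain a separator, so it fails with probability at most $2e^{-M\eps_i/3}$. In particular, every $i$ with $M\eps_i>3$ is central.

Suppose first that the central indices have $\sum\eps_i\ge c\eps$. By (ii), there are at most $k$ disjoint runs of consecutive cells with total excess at least $c\eps$. Split each run into blocks, using at most two at each level $0\le l<L$. Let $k'=M/2^L$. Then $1\le k'<2k$, with $k'\ge k$ if $L\ge1$. There are at most $4k'$ blocks of level $L$, and $c_l\ge\sqrt{k'}\,2^{(L-l)/4}$ for $l\ge0$. Hence the sum of $1/c_l$ over all the blocks used is at most $C\sqrt k$. The Cauchy--Schwarz inequality gives $(c\eps)^2\le C\sqrt k\,D$, which proves \eqref{eq:signal}.

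Otherwise, the noncentral indices have $\sum\eps_i\ge c\eps$. Consider one whose right event has probability at least $1/5$; the left event is treated in the same way. Let $F$ be the final segment of $A_i$ of $Q$-mass $\eps_i/6$. On the right event, $F$ has no separator. So, with probability at least $1/5$, the set $A_i\setminus F$ has a last separator and the part of $A_i$ after it has excess at least $\eps_i/3$. Independently of this, $F$ contains a separator with probability $1-e^{-M\eps_i/6}\ge c(M\eps_i)^2$. When both happen, a cell within $A_i$ has excess at least $\eps_i/6$. Since $c_0=\sqrt M$, fact (i) again gives \eqref{eq:signal}. \qed

\subsection{Proof of Theorem \ref{th:nn}}
Here constants may depend on $\gamma$ and $\bar h$, but not on $K$. Limits are taken as $m\to\infty$ with $K$ fixed, and are uniform over the space and the pair.

For marked points $z,w$, let $B(z,w)$ be the initial segment ending at $w$ in the order of $z$. Put $s=\mu(B(z,w))$ and $\chi(z,w)=(1-s)^{m-2}$. For every $z$, the variable $s$ is uniform when $w\sim\mu$. The marked pair $(X_0,X^*)$ has density
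\[
m\{1-\mu(B(z,x))\}^{m-1}=m(m-1)\int\chi(z,w)\one\{x\in B(z,w)\}\,d\mu(w).
\]
Its second marginal is $h(x)$, whatever the mark of $x$. Hence, for independent $z,w\sim\mu$ and bounded $f$,
\begin{equation}\label{eq:nnid}
\E\Big[\chi(z,w)\int_{B(z,w)}f(z,x)\,d\mu(x)\Big]=\frac{\E f(X_0,X^*)}{m(m-1)}.
\end{equation}

Put $g(z,w)=\chi(z,w)\delta(z)\int_{B(z,w)}\delta\,d\mu$. Let $G$ be the sum of $g(z,w)$ over all landmarks $z$ and separators $w$. With $\theta=M^2/\{m(m-1)\}$, identity \eqref{eq:nnid} gives $\E G=\theta\gamma_m$. For large $m$, separating the cases $s\le m^{-3/4}$ and $s>m^{-3/4}$ gives
\[
|g|\le s(1-s)^{m-2}\le2m^{-3/4}(1-s)^{m-1}+m^{-2}.
\]
The first bound yields $\E g^2\le Cm^{-3}$ and $|\E[g\mid z]|\le Cm^{-2}$. The second yields $|\E[g\mid w]|\le2m^{-7/4}h(w)+m^{-2}$. Therefore
\[
\var G\le C(M^3m^{-7/2}+M^2m^{-3})=o(\theta^2).
\]

Let $w_z$ be the first separator in the order of $z$, and put
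\[
\Delta_z=\int_{B_z\cap\{\omega\le H\}}\delta\,d\mu,\qquad G'=\sum_z\chi(z,w_z)\delta(z)\Delta_z.
\]
We pass from $G$ to $G'$ in two steps. First, drop the terms with $w\ne w_z$. Given $z$ and $w$, this event has probability at most $Ms$. The expected absolute change is at most $M^3\int_0^1s^2(1-s)^{m-2}ds=o(\theta)$.

Second, remove the set $\{\omega>H\}$. For a given pair $z,w$, let $\omega'$ be the count $\omega$ computed without these two points. Deleting a separator only enlarges the segments, so $\omega\le1+\omega'$. The function $\omega'$ is independent of $(z,w)$, and $\E\int\omega'd\mu=(M-1)/M$. Hence $b(x)=\PP(\omega'(x)\ge H)$ satisfies $\int b^2d\mu\le1/H$. By \eqref{eq:nnid}, the expected absolute change is at most
\[
\theta\int hb\,d\mu\le\theta\sqrt{\bar h/H}.
\]
For a sufficiently large constant $H$ and all large $m$, we conclude that $|G'|\ge\theta\gamma/2$ with probability at least $1-\beta/4$.

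We have $\E\sum_z\chi(z,w_z)^2\le\E\sum_{z,w}\chi(z,w)=M^2/(m-1)$. Since $W\le H$, we also have $V^2\le4H\sum_z\mu(B_z)^2$, whose mean is at most $8H/M$. By Markov's inequality and Cauchy--Schwarz, with probability at least $1-\beta/2$,
\[
D=4\sum_z\Delta_z^2\ge\frac{4G'^2}{\sum_z\chi(z,w_z)^2}\ge\frac{cM^2}{m^3},\qquad V\le\frac{C}{\sqrt M}.
\]
Then $MD\ge cK^{7/2}V$, and Lemma \ref{lem:power} applies when $K$ is large. \qed

\section{A cancellation lemma}\label{app:cancel}

Only the order of the distances matters in this appendix. Any order is realized by a metric with nonzero values in $[1,2]$.

A \emph{gadget} $g$ is a finite metric space in which different pairs have different distances. It carries a distribution $\mu$ of full support and a function $\delta$ with values $\pm1$ and $\int\delta\,d\mu=0$.

For observations $X_1,\dots,X_j$, let $\Gamma$ be one of two objects. The first is their MST, under either rule of Section \ref{sec:tree}. The second is their \emph{ranking}: the order of their $\binom j2$ distances, with ties broken uniformly at random. For independent $X_i\sim\mu$ and $1\le s\le j$, define
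\[
v_{j,s}(g)(\tau)=\E[\delta(X_1)\cdots\delta(X_s)\one\{\Gamma=\tau\}].
\]
This vector is invariant under relabelings of the observations that preserve $\{1,\dots,s\}$. Any function $f_s(\tau)$ paired with it can therefore be averaged over these relabelings, and we always assume that this has been done.

\begin{lemma}\label{lem:rigid}
Let $\Gamma$ be the MST, or let $\Gamma$ be the ranking and $j\le3$. If
\begin{equation}\label{eq:nonneg}
\sum_{s=1}^j\langle f_s,v_{j,s}(g)\rangle\ge0\qquad\text{for every gadget }g,
\end{equation}
then every $f_s$ is constant. In particular, the sum is always zero.
\end{lemma}

\begin{proof}
A constant $f_s$ contributes zero, because $\delta$ has mean zero. Suppose that $s$ is the least index with $f_s$ nonconstant.

\emph{Step 1: type models.} Take finitely many \emph{types}, with probabilities and with signs $\delta$ of mean zero. Prescribe a positive distance between any two observations as a symmetric function of their types, equal types included. Break ties uniformly at random.

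Inequality \eqref{eq:nonneg} holds for every such model. Indeed, replace each type by $\ell$ equally likely points, and add tiny independent continuous perturbations, with a common law, to the distances. This gives a random gadget. Average \eqref{eq:nonneg} over the perturbations and let $\ell\to\infty$. The probability of drawing the same point twice tends to zero.

\emph{Step 2: an identity for $f_s$.} Suppose that $s\ge2$, and let $F$ be any tree on $\{1,\dots,s\}$. Give each edge $e\in F$ two lengths $w_e^+,w_e^-$, and every other pair $e$ in $\{1,\dots,j\}$ one length $w_e$. Take all these numbers positive and distinct. For $\xi\in\{\pm1\}^F$, let $w^\xi$ be the array that uses $w_e^{\xi_e}$ on $F$. We claim that
\begin{equation}\label{eq:mixed}
\sum_{\xi\in\{\pm1\}^F}\Big(\prod_{e\in F}\xi_e\Big)f_s(\Gamma(w^\xi))=0.
\end{equation}

Use the following types, each of which has an \emph{index} $u$.
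\begin{itemize}
\item The \emph{special} types are $(u,\sigma)$, with $u\le s$ and $\sigma\in\{\pm1\}^F$. They share probability $\eta$ equally, and $\delta(u,\sigma)=\prod_{e\ni u}\sigma_e$.
\item The \emph{background} types are $(u,\pm)$, with $s<u\le j$. They have sign $\pm1$ and probability $(1-\eta)\pi_u/2$, where $\pi$ is a probability vector with positive entries.
\end{itemize}
Types with indices $u\ne v$ are at distance $w_{uv}$ if $uv\notin F$. If $e=uv\in F$, then $(u,\sigma)$ and $(v,\sigma')$ are at distance $w_e^{\sigma_e\sigma_e'}$. Types with equal indices are at distance $1$.

Let $A$ be the conditional expectation of $\delta(X_1)\cdots\delta(X_s)f_s(\Gamma)$, given that exactly the first $s$ observations are special. The sign of a background observation affects no distance. Hence a term of \eqref{eq:nonneg} with index $s'$ receives a contribution only when the first $s'$ observations are special. The sum is therefore $\eta^sA+O(\eta^{s+1})$, and letting $\eta\to0$ gives $A\ge0$. If $s=j$, there is no background; we take $\eta=1$, and the sum equals $A$.

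Suppose that the first $s$ observations miss an index in $\{1,\dots,s\}$. Since $F$ is connected, it has an edge $e=uv$ with $u$ present and $v$ missing. Reversing $\sigma_e$ at one observation of index $u$ reverses the product of the signs and changes no distance. Such outcomes contribute zero to $A$.

In the remaining outcomes we may assume, by symmetry, that observation $u$ has index $u$ for all $u\le s$. The products $\xi_e=\sigma_e\sigma_e'$ along $F$ are then independent uniform signs, and
\[
\delta(X_1)\cdots\delta(X_s)=\prod_{e\in F}\xi_e.
\]
Exchanging $w_e^+$ and $w_e^-$ for one edge thus turns $A$ into $-A$. Both values are nonnegative, so $A=0$. Finally, $A$ is a homogeneous polynomial in $\pi$. Its coefficient of $\prod_{u>s}\pi_u$ is a positive multiple of the left side of \eqref{eq:mixed}. This proves the claim.

If $s=1$, use two equally likely special types with opposite signs, and give them arbitrary distances to the background. Exchanging their distances again turns $A$ into $-A$. The same argument shows that $f_1(\Gamma(w))$ does not depend on the distances from observation $1$.

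\emph{Step 3: rankings.} For $j\le2$ there is only one ranking. Let $j=3$. If $s=1$, every ranking can be reached by changing $w_{12}$ and $w_{13}$. If $s=2$, then \eqref{eq:mixed} shows that $f_2$ depends only on whether $w_{13}<w_{23}$, and $f_2$ is symmetric in observations $1$ and $2$. If $s=3$, relabeling acts transitively on the six rankings. In each case $f_s$ is constant, a contradiction.

\emph{Step 4: trees.} If $s=1$, make the distances from observation $1$ the shortest. The MST becomes the star at $1$, so $f_1$ is constant.

Let $s\ge2$. Take vertex-disjoint trees $T_1\ni1$ and $T_2\ni2$ that cover $\{1,\dots,j\}$, and an edge $e_0\ne12$ between them. Let $F$ contain the edge $12$, and join each of $3,\dots,s$ to whichever of $1,2$ lies in the other tree. Every edge of $F$ then crosses between $T_1$ and $T_2$. Choose the lengths in the following increasing order:
\[
\text{edges of }T_1\cup T_2;\quad w_e^-\ (e\in F,\ e\ne12);\quad w_{12}^-;\quad w_{e_0};\quad w_{12}^+;\quad\text{all others}.
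\]
Here $w_{e_0}$ means $w_{e_0}^+$ if $e_0\in F$. The MST is $T_1\cup T_2$ together with the shortest crossing edge. If $\xi_e=-1$ for some $e\ne12$, it does not depend on $\xi_{12}$, so these terms of \eqref{eq:mixed} cancel in pairs. The two remaining terms give
\[
f_s(T_1\cup T_2\cup\{e_0\})=f_s(T_1\cup T_2\cup\{12\}).
\]
Thus the value depends only on $(T_1,T_2)$. Call it $\bar f(T_1,T_2)$.

Let $u\ne1$ be a leaf of $T_1$. In the tree $T_1\cup T_2\cup\{u2\}$, we may regard either edge at $u$ as the crossing edge. So $\bar f$ is unchanged when $u$ is detached from $T_1$ and attached to vertex $2$. Likewise, a leaf of $T_2$ other than $2$ may be moved to vertex $1$. First move every vertex other than $2$ out of $T_2$, and then every vertex other than $1$ out of $T_1$. Whatever the starting pair, we reach $T_1=\{1\}$ with $T_2$ the star at $2$. Hence $\bar f$ is constant. Every spanning tree splits into such a pair when an edge of its path from $1$ to $2$ is deleted. So $f_s$ is constant, a contradiction.
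\end{proof}

For $y\in[-1,1]^j$, let $\PP_{g,y}$ be the law of independent observations $X_i\sim(1+y_i\delta)\mu$ in the gadget $g$.

\begin{lemma}\label{lem:cancel}
Let $\Gamma$ be the MST and $r\ge1$, or let $\Gamma$ be the ranking and $r=3$. There is a finite list of gadgets, with numbers $a_g>0$ and $\lambda_g\in(0,1]$, such that $\sum_ga_g\lambda_g=1$ and, for all $1\le j\le r$ and all $\tau$, the sum
\[
\sum_ga_g\lambda_g^j\,\PP_{g,y}(\Gamma=\tau)
\]
does not depend on $y$. The weighted list can be taken invariant under $\delta\mapsto-\delta$.
\end{lemma}

\begin{proof}
Let $\mathcal K$ be the convex cone generated by the finite-dimensional vectors
\[
u(g,\lambda)=\big(\lambda^jv_{j,s}(g)\big)_{1\le s\le j\le r},\qquad\lambda>0.
\]
A linear functional takes the form $\sum_j\lambda^j\ell_j(g)$ on these vectors. Suppose that it is nonnegative on $\mathcal K$ but does not vanish there. Take the largest $j$ with $\ell_j\not\equiv0$. Letting $\lambda\to\infty$ gives $\ell_j\ge0$, and Lemma \ref{lem:rigid} then gives $\ell_j\equiv0$, a contradiction.

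By the separation theorem, $\mathcal K$ is dense in its linear span. A dense convex subset of a finite-dimensional space is the whole space. Hence $-u(g_0,1)\in\mathcal K$ for any gadget $g_0$. Adding $u(g_0,1)$ gives a nonempty positive combination with
\[
\sum_ga_g\lambda_g^jv_{j,s}(g)=0\qquad(1\le s\le j\le r).
\]
These equations survive a common rescaling of the $\lambda_g$ or of the $a_g$. They also survive the addition of the same list with all signs reversed. Now expand $\prod_i(1+y_i\delta(X_i))$. After relabeling the observations, each nonconstant term is a multiple of one of these vanishing sums.
\end{proof}

\section{Proofs for tests based on minimum spanning trees}\label{app:tree}

\subsection{Two constructions}\label{app:constr}

\emph{Embedding in a cube.} Take at most $k^*$ points, $k^*\ge2$, whose pairs are ranked with ties allowed. Give each pair an \emph{overlap} in $\{1,\dots,R\}$, so that closer pairs have larger overlaps and tied pairs have equal ones. For each pair, reserve that many coordinates in which only its two points equal $1$. Add private coordinates so that every point has exactly $k^*R$ ones. The Hamming distance of a pair is then $2k^*R$ minus twice its overlap. This realizes the ranking in dimension $(k^*)^2R$. It therefore suffices to specify finite spaces by their rankings.

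\emph{Splitting points into clusters.} Replace each point $u$ by $\{u\}\times\mathbb Z_\ell$, dividing its probabilities equally. Rank the pairs of new points by the original distance $d(u,v)$. Break ties by independent uniform priorities, one for each orbit of pairs under the shift $(u,i)\mapsto(u,i+1)$. Each set $\{u\}\times\mathbb Z_\ell$ is a cluster, and the shift preserves the ranking.

The second coordinates of $N$ observations are independent and uniform. Except with probability $O(N^4/\ell)$, their differences are nonzero and distinct up to sign. The observations are then distinct, and their pairs lie in different orbits. Averaged over the priorities, their ranking is that of the original observations with ties broken uniformly at random.

\subsection{Proof of Theorem \ref{th:bias}}
Let $\phi$ be the test. Its rejection probability is continuous in $(P,Q)$, so it equals $\alpha$ whenever $P=Q$. For any pair, write $P=(1+\delta)\mu$ and $Q=(1-\delta)\mu$, with $\mu=(P+Q)/2$. Put $y_i=1$ on sample 1 and $y_i=-1$ on sample 2. The power minus $\alpha$ is
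\[
\E_\mu\Big[\Big\{\prod_{i=1}^N(1+y_i\delta(X_i))-1\Big\}\phi(\Gamma)\Big]
=\sum_{s=1}^N\E_\mu[\delta(X_1)\cdots\delta(X_s)f_s(\Gamma)].
\]
The functions $f_s$ are obtained by expanding and relabeling, and do not depend on the pair. The sum is nonnegative for every gadget, so the $f_s$ are constant by Lemma \ref{lem:rigid}. Since $\int\delta\,d\mu=0$, the sum vanishes for every pair. \qed

\subsection{Proof of Theorem \ref{th:tree}}
Take the list in Lemma \ref{lem:cancel} for the MST and the given $r$. Let $v$ be the largest size of its gadgets, and put $J=\lfloor k/v\rfloor$. We may assume that $J\ge1$, since otherwise \eqref{eq:blind} exceeds one for $C_r\ge v^r$.

Fill $J$ slots with copies of gadgets $g_1,\dots,g_J$ from the list. Points in different slots are at one common distance, larger than all others. Put
\[
\Lambda=\sum_i\lambda_{g_i},\qquad\mu=\Lambda^{-1}\sum_i\lambda_{g_i}\mu_{g_i}.
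\]
The null is $P=Q=\mu$. The alternative is $P=(1+\delta)\mu$ and $Q=(1-\delta)\mu$, whose supports are disjoint. Under both hypotheses, choose $(g_1,\dots,g_J)$ with prior probability proportional to $\Lambda^N\prod_ia_{g_i}$.

Record the slot of each observation, and the tree $\tau_i$ induced on the $j_i$ observations in slot $i$. Under either tie rule, the trees within the slots are chosen independently, and the law of the remaining edges depends only on the slot assignment. So the full tree is generated from the record in the same way under both hypotheses.

The factor $\Lambda^N$ in the prior cancels the normalization of $\mu$. The probability of a record is therefore
\[
\text{const}\cdot\prod_{i=1}^J\sum_ga_g\lambda_g^{j_i}\,\PP_{g,y^{(i)}}(\Gamma=\tau_i),
\]
with the same constant under both hypotheses, and with $\PP_{g,y^{(i)}}(\Gamma=\tau_i)=1$ for an empty slot. Under the null, $y^{(i)}=0$. Under the alternative, $y^{(i)}$ lists the labels $\pm1$ of the observations in slot $i$.

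By Lemma \ref{lem:cancel}, the two probabilities agree whenever all $j_i\le r$. The total variation distance between the laws of the tree is thus at most
\[
J\binom N{r+1}\big(J\min_g\lambda_g\big)^{-r-1}\le C_rN^{r+1}/k^r.
\]
The prior average of the power is at most $\alpha$ plus this quantity, which proves (a).

For (b), take the construction for ties broken at random, and split every point into a cluster. Under each prior, the rejection probability of the procedure differs by $O(N^4/\ell)$ from that of the tree test on the unsplit spaces. Take $\ell$ large and double $C_r$. \qed

\section{Proofs of the general lower bounds}\label{app:lower}

\subsection{Proof of Theorem \ref{th:lower}}
\emph{Step 1: the first term of $\psi$.} We use the construction of \citet{P08}. Let $Q$ be uniform on $k'=2\lfloor k/2\rfloor$ points, arranged in pairs. In each pair, let $P$ have masses $(1\pm2\eps)/k'$, in an independent random order. Condition \ref{cond:cluster} holds. The chi-square divergence of the resulting mixture from the null $P=Q$ is
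\[
\E\Big(1+\frac{8\eps^2}{k'}\sum_{i\le k'/2}\sigma_i\Big)^{n_1}-1\le\exp(16n_1^2\eps^4/k')-1,
\]
where the $\sigma_i$ are independent uniform signs. This proves the theorem when $n_1\le c_0\sqrt k/\eps^2$, for a small $c_0$.

Suppose now that $n_1>c_0\sqrt k/\eps^2$ and $c\le c_0/2$. Then
\begin{equation}\label{eq:regime}
n_1n_2^{5/2}\eps^4\le2ck^3.
\end{equation}
These inequalities give $(n_2\eps/k)^{5/2}\le2c/c_0$. Since $n_2\ge n_1>c_0/\eps^2$, they also give $k^3\ge c_0^{7/2}/(2c)$. By choosing $c$ small, we may therefore assume that $n_2\eps/k$ is as small, and $k$ as large, as we need.

\emph{Step 2: the priors.} We hide light pieces that carry the difference among heavy pieces that do not, as in \citet{BFRSW13}. Take the sign-symmetric list in Lemma \ref{lem:cancel} for the ranking. Fix a small $\zeta>0$, and put
\[
\rho=n_1/n_2,\qquad b_0=C_1n_2,\qquad b_1=c_1k,\qquad t=16e^2\eps b_0/b_1.
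\]
Here $c_1$ is a small absolute constant, and $C_1$ is large depending on $\zeta$. By Step 1, we may assume that $t\le1$.

For each gadget $g$, take independent Poisson numbers of two kinds of copies:
\begin{itemize}
\item \emph{heavy} copies of weight $\lambda_g$, with mean number $b_0a_ge^{(1+\rho)\lambda_g}$;
\item \emph{light} copies of weight $t\lambda_g$, with mean number $b_1a_ge^{(1+\rho)t\lambda_g}$.
\end{itemize}
On each copy, let $\tilde Q$ be its weight times $\mu_g$. Under the null, $\tilde P=\tilde Q$. Under the alternative, $\tilde P=(1+\delta)\tilde Q$ on light copies and $\tilde P=\tilde Q$ on heavy ones. Normalize these measures to obtain $P$ and $Q$.

Split the points of each copy into clusters, as in Appendix \ref{app:constr}. Arrange the copies in uniformly random order. Rank the pairs within the first copy first, then those within the second, and so on. Put all pairs from different copies at one common, largest distance.

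Let $E$ be the event that each of the Poisson numbers lies between half and twice its mean. It has probability at least $1-\zeta$ when $C_1$ and $k$ are large. On $E$, the light copies contain at most $k$ of the split clusters, if $c_1$ is small. The total heavy weight lies in $[b_0/2,2e^2b_0]$, and the total light weight is at least $b_1t/2=8e^2\eps b_0$. The light copies thus have $Q$-probability at least $4\eps/(1+4\eps)\ge2\eps$. Half of this lies on clusters with $\delta=-1$, where the alternative $P$ vanishes. So Condition \ref{cond:cluster} holds. Our priors are these two constructions conditioned on $E$.

\emph{Step 3: the rankings are nearly indistinguishable.} For the moment, do not condition on $E$, and replace splitting by random tie-breaking within each copy. Draw the samples as Poisson processes with intensities $\rho\tilde P$ and $\tilde Q$. For each copy that is hit, record $(i_1,i_2,\tau)$. Here $i_1,i_2$ are its numbers of observations from the two samples, and $\tau$ is their ranking, with each sample listed in random order. Put $j=i_1+i_2$ and
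\[
u_j(\tau)=\sum_ga_g\lambda_g^j\,\PP_{g,0}(\Gamma=\tau),\qquad\text{so that }\sum_\tau u_j(\tau)\le1.
\]
The records form a Poisson process. Its null intensity is
\[
\Lambda_0(i_1,i_2,\tau)=(b_0+b_1t^j)\frac{\rho^{i_1}}{i_1!\,i_2!}u_j(\tau).
\]
The alternative intensity $\Lambda_1$ equals $\Lambda_0$ when $j\le3$, by Lemma \ref{lem:cancel}. It also equals $\Lambda_0$ when $i_1\le1$, by sign symmetry. In all cases, the likelihood ratio within a light copy lies in $[0,2^{i_1}]$, so
\[
|\Lambda_1-\Lambda_0|\le b_1t^j\frac{(2\rho)^{i_1}}{i_1!\,i_2!}u_j(\tau).
\]
By \eqref{eq:regime},
\[
S:=\sum\frac{(\Lambda_1-\Lambda_0)^2}{\Lambda_0}\le\frac{e^5b_1^2t^8\rho^2}{b_0}\le C\frac{n_1^2n_2^5\eps^8}{k^6}\le4Cc^2.
\]
The chi-square divergence between the two Poisson processes is $e^S-1$. For small $c$, their total variation distance is at most $\zeta$.

Given $E$, the Poisson samples have at least $n_1$ and $n_2$ points with probability at least $1-\zeta$, when $C_1$ is large. Random subsamples of these sizes are independent samples from $P$ and $Q$. The order of their distances is generated from the records by the same randomization under both hypotheses: order the copies at random and select the subsamples.

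Now restore the conditioning on $E$ and the splitting, with $\ell$ large. Under the two priors, the orders of the $\binom N2$ sample distances, ties included, have laws within $O(\zeta)$ in total variation. The observations are distinct with probability at least $1-\zeta$.

\emph{Step 4: arbitrary tests.} Let $k^*\ge N$ bound the number of points on $E$. Use the embedding of Appendix \ref{app:constr} in dimension $(k^*)^2R$, followed by a uniformly random permutation of the coordinates. No coordinate equals $1$ at three distinct points. Hence the joint law of the vectors of $N$ distinct observations depends only on their overlaps. Any test on this cube thus has an average rejection probability $\bar\phi$ that is a function of the overlaps.

Color each subset of $\{1,\dots,R\}$ of size $\binom N2$ as follows. For every order of the pairs of observations, with ties allowed, form the overlap array with that order from the smallest elements of the subset. The color is the list of the resulting values of $\lfloor\bar\phi/\zeta\rfloor$. The number of colors depends only on $N$ and $\zeta$.

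By the finite Ramsey theorem, if $R$ is large in terms of $k^*,N,\zeta$, there is a set of $(k^*)^2+N^2$ integers all of whose subsets of size $\binom N2$ have the same color. This choice of $R$, and hence of the cube, does not depend on the test. Embed all our spaces with overlaps from the smallest $(k^*)^2$ of these integers. The overlaps of any sample can be completed to a subset of size $\binom N2$ by adding some of the remaining, larger integers. So, on distinct observations, $\bar\phi$ is within $\zeta$ of a function of the order alone.

By Step 3, the average rejection probabilities under the two priors differ by $O(\zeta)$. The null average is at most $\alpha$. For $\zeta$ small in terms of $\beta$, some alternative has power at most $\alpha+\beta$. \qed

\subsection{Proof of Theorem \ref{th:nnlower}}
Use Steps 2--4 above with $\eps=1/4$ and $k=\lfloor m/64\rfloor$. If $n_1=n_2\le cm^{6/7}$, with $c$ small and $m$ large, then $t\le1$ and $S$ is small. It remains to verify Condition \ref{cond:nn} for the alternatives on $E$. In this proof, $\mu=(P+Q)/2$ and $\delta=d(P-Q)/d(P+Q)$.

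For large $m$, the support consists of at most $k+O(n_2)\le2k$ split clusters $A$, and $\delta$ is constant on each. Since $\int|\delta|\,d\mu$ is the total variation distance, $\int\delta^2d\mu\ge1/16$. The point $X^*$ lies in the cluster of $X_0$ except with probability
\[
\sum_A\mu(A)(1-\mu(A))^m\le\frac{2k}{em}\le\frac1{64}.
\]
Hence $\gamma_m\ge1/16-2/64=1/32$.

By shift symmetry, $h$ is constant on each cluster $A$. Let $A'$ be the copy containing $A$. Suppose that $X_0$ lies in another copy $A''$. Then $X^*\in A$ requires that $X_1,\dots,X_m$ all avoid $A''$, and in that case they are equidistant from $X_0$. The conditional probability that $X^*\in A$ is therefore $(1-\mu(A''))^{m-1}\mu(A)\le\mu(A)$. On $A$, this gives
\[
h\le1+\frac{\mu(A')}{\mu(A)}\le1+\frac{2}{\min_{g,u}\mu_g(u)},
\]
because $\mu(A')=Q(A')$ and $\mu(A)\ge Q(A)/2$. The list of gadgets is fixed, so the right side is an absolute constant. \qed

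\begin{thebibliography}{99}\small

\bibitem[Balcan, Blum and Vempala(2008)]{BBV08}
Balcan, M.-F., Blum, A. and Vempala, S. (2008). A discriminative framework for clustering via similarity functions. \emph{Proc. STOC}.

\bibitem[Batu et al.(2013)]{BFRSW13}
Batu, T., Fortnow, L., Rubinfeld, R., Smith, W. D. and White, P. (2013). Testing closeness of discrete distributions. \emph{J. ACM} \textbf{60}.

\bibitem[Bhattacharya(2019)]{B19}
Bhattacharya, B. B. (2019). A general asymptotic framework for distribution-free graph-based two-sample tests. \emph{J. R. Stat. Soc. B} \textbf{81}.

\bibitem[Bhattacharya(2020)]{B20}
Bhattacharya, B. B. (2020). Asymptotic distribution and detection thresholds for two-sample tests based on geometric graphs. \emph{Ann. Statist.} \textbf{48}.

\bibitem[Bhattacharya and Valiant(2015)]{BV15}
Bhattacharya, B. B. and Valiant, G. (2015). Testing closeness with unequal sized samples. \emph{Proc. NeurIPS}.

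\bibitem[Chan et al.(2014)]{CDVV14}
Chan, S.-O., Diakonikolas, I., Valiant, G. and Valiant, P. (2014). Optimal algorithms for testing closeness of discrete distributions. \emph{Proc. SODA}.

\bibitem[Chen(2026)]{C26}
Chen, H. (2026). Dimension changes the scale-signal channel in nearest-neighbor two-sample testing. arXiv:2610.41271.

\bibitem[Chen, Chen and Su(2018)]{CCS18}
Chen, H., Chen, X. and Su, Y. (2018). A weighted edge-count two-sample test for multivariate and object data. \emph{J. Amer. Statist. Assoc.} \textbf{113}.

\bibitem[Chen and Friedman(2017)]{CF17}
Chen, H. and Friedman, J. H. (2017). A new graph-based two-sample test for multivariate and object data. \emph{J. Amer. Statist. Assoc.} \textbf{112}.

\bibitem[Chen and Zhang(2013)]{CZ13}
Chen, H. and Zhang, N. R. (2013). Graph-based tests for two-sample comparisons of categorical data. \emph{Statist. Sinica} \textbf{23}.

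\bibitem[Diakonikolas and Kane(2016)]{DK16}
Diakonikolas, I. and Kane, D. M. (2016). A new approach for testing properties of discrete distributions. \emph{Proc. FOCS}.

\bibitem[Diakonikolas, Kane and Liu(2023)]{DKL23}
Diakonikolas, I., Kane, D. M. and Liu, S. (2023). Testing closeness of multivariate distributions via Ramsey theory. arXiv:2311.13154.

\bibitem[Diakonikolas, Kane and Nikishkin(2015)]{DKN15}
Diakonikolas, I., Kane, D. M. and Nikishkin, V. (2015). Optimal algorithms and lower bounds for testing closeness of structured distributions. \emph{Proc. FOCS}. arXiv:1508.05538.

\bibitem[Do Ba et al.(2011)]{DNNR11}
Do Ba, K., Nguyen, H. L., Nguyen, H. N. and Rubinfeld, R. (2011). Sublinear time algorithms for earth mover's distance. \emph{Theory Comput. Syst.} \textbf{48}.

\bibitem[Friedman and Rafsky(1979)]{FR79}
Friedman, J. H. and Rafsky, L. C. (1979). Multivariate generalizations of the Wald--Wolfowitz and Smirnov two-sample tests. \emph{Ann. Statist.} \textbf{7}.

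\bibitem[Gretton et al.(2012)]{G12}
Gretton, A., Borgwardt, K. M., Rasch, M. J., Sch\"olkopf, B. and Smola, A. (2012). A kernel two-sample test. \emph{J. Mach. Learn. Res.} \textbf{13}.

\bibitem[Henze and Penrose(1999)]{HP99}
Henze, N. and Penrose, M. D. (1999). On the multivariate runs test. \emph{Ann. Statist.} \textbf{27}.

\bibitem[Jarvis and Patrick(1973)]{JP73}
Jarvis, R. A. and Patrick, E. A. (1973). Clustering using a similarity measure based on shared near neighbors. \emph{IEEE Trans. Comput.} \textbf{C-22}.

\bibitem[Kanekar(2025)]{K25}
Kanekar, R. R. (2025). Power properties of the two-sample test based on the nearest neighbors graph. arXiv:2504.10719.

\bibitem[Kim, Balakrishnan and Wasserman(2022)]{KBW22}
Kim, I., Balakrishnan, S. and Wasserman, L. (2022). Minimax optimality of permutation tests. \emph{Ann. Statist.} \textbf{50}.

\bibitem[Kong and Valiant(2018)]{KV18}
Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. \emph{Proc. NeurIPS}.

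\bibitem[Lehmann(1951)]{L51}
Lehmann, E. L. (1951). Consistency and unbiasedness of certain nonparametric tests. \emph{Ann. Math. Statist.} \textbf{22}.

\bibitem[Paninski(2008)]{P08}
Paninski, L. (2008). A coincidence-based test for uniformity given very sparsely sampled discrete data. \emph{IEEE Trans. Inform. Theory} \textbf{54}.

\bibitem[Song and Chen(2024)]{SC24}
Song, H. and Chen, H. (2024). Generalized kernel two-sample tests. \emph{Biometrika} \textbf{111}.

\bibitem[Zhang and Chen(2017)]{ZC17}
Zhang, J. and Chen, H. (2017). Graph-based two-sample tests for data with repeated observations. arXiv:1711.04349.

\end{thebibliography}
\end{document}
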